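# Best Arm Identification: A Short Proof of the Fixed-Budget and Fixed-Confidence Bounds for UGapE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two guarantees of Gabillon, Ghavamzadeh and Lazaric for unified gap-based exploration (UGapE). It covers any number $m$ of returned arms and any accuracy $\epsilon\ge 0$, with the original algorithm, complexity and constants. The original analysis distinguishes cases according to which of two candidate arms is pulled and whether each is optimal. We replace these cases by one observation: an interval that contains the confidence intervals of both candidates also contains the $m$-th and $(m+1)$-th largest means, so its length bounds the gap of the pulled arm. A single count of the pulls then gives both theorems. The only external result used is Hoeffding's inequality.

## 1 Introduction

In *best arm(s) identification*, a forecaster samples $K$ unknown distributions sequentially and must then name $m$ of them whose means are the largest, up to an accuracy $\epsilon$. Only the final answer and the number of samples matter. There are two standard formulations, depending on which of the two is constrained.

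**Fixed budget.** Here the number of samples is prescribed and the error probability should be small. Audibert et al. [2] analyzed UCB-E and Successive Rejects for $m=1$, and Bubeck et al. [3] treated general $m$.

**Fixed confidence.** Here the error probability is prescribed and the number of samples should be small. Even-Dar et al. [4] analyzed elimination algorithms. Kalyanakrishnan et al. [10] introduced LUCB, which samples two candidate arms, one inside and one outside the empirical top-$m$ set. Analyses of this family typically show that, before stopping, a threshold between the $m$-th and $(m+1)$-th means lies in the confidence interval of one of the candidates; see Kaufmann & Kalyanakrishnan [11] and Huang et al. [8]. Jiang et al. [9] instead bounded the gap of the less sampled candidate by eight times its confidence radius, through cases on which candidates are optimal. Réda et al. [13] analyzed LUCB-type rules in linear bandits, with a complexity that has $(\Delta_k+\epsilon)/3$ where Eq. 3 below has $(\Delta_k+\epsilon)/2$.

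Gabillon et al. [5] showed that one sampling rule, UGapE, handles both formulations with the same complexity $H_\epsilon$. Their proof uses four lemmas and a corollary. The central lemma has six cases, three for each candidate, and two supporting lemmas have cases of their own. For $m=1$, the method was carried over to Bayesian optimization by Hoffman et al. [7] and to game trees by Kaufmann & Koolen [12]. The same chain of lemmas appears in recent work of Abbaszadeh Chekan [1] on switched systems.

This paper reproves Theorems 1 and 2 of [5]. It simplifies the argument in two places.

**Arm selection.** We prove the central inequality of [5] from the definitions, without asking which candidate is pulled or whether either is optimal (Lemma 2). The closest earlier idea is the threshold argument of [10, 11], of which our Eq. 6 is a form. We apply it to both boundary means at once, prove it by counting arms, and measure one interval that covers both candidates. This gives exactly the constant of [5]. We are not aware of an earlier proof along these lines.

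**Counting.** We bound the number of rounds once for both settings (Lemma 3). The counting principle itself, like the regret bound in Lemma 1, is standard and is used in [5].

## 2 Problem Formulation

Let $A=\{1,\dots,K\}$ and $1\le m<K$. The $s$-th pull of arm $k$ reveals $X_k(s)$, where $X_k(1),X_k(2),\dots$ are i.i.d. in $[0,b]$ with mean $\mu_k$. We write $\bar X_{k,s}$ for the average of the first $s$ of them and $T_k(t)$ for the number of pulls of $k$ in the first $t$ rounds.

Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. As in [5], the set $S^*$ of the $m$ best arms is assumed unique, that is, $\mu_{(m)}>\mu_{(m+1)}$. The *gap* of an arm $k$ and the *simple regret* of a set $S$ of $m$ arms are

$$
\Delta_k=\begin{cases}\mu_k-\mu_{(m+1)} & k\in S^*,\\ \mu_{(m)}-\mu_k & k\notin S^*,\end{cases}
\qquad\qquad r_S=\mu_{(m)}-\min_{k\in S}\mu_k .
$$

Thus $r_S\ge0$, with equality exactly when $S=S^*$. The forecaster seeks a set of regret at most $\epsilon\ge 0$, given either a budget of $n$ rounds or an allowed error probability $\delta\in(0,1)$.

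## 3 Unified Gap-based Exploration Algorithm

We recall the algorithm of [5]. Its fixed-budget version UGapEb and its fixed-confidence version UGapEc use the nondecreasing exploration sequences

$$
\text{UGapEb: } a_t=a,\qquad\qquad \text{UGapEc: } a_t=c\log\frac{4Kt^3}{\delta}. \tag{1}
$$

The first $K$ rounds pull every arm once. At a round $t>K$, an arm $k$ with $s=T_k(t-1)$ samples has the confidence bounds

$$
L_k(t)=\bar X_{k,s}-b\sqrt{a_{t-1}/s},\qquad U_k(t)=\bar X_{k,s}+b\sqrt{a_{t-1}/s}. \tag{2}
$$

We omit $t$ when the round is fixed. The arm to pull is chosen as follows.

1. For each $k$, let $M_k$ be the $m$-th largest entry of $(U_i)_{i\ne k}$, and let $B_k=M_k-L_k$.
2. Let $J$ consist of $m$ arms with the smallest indices $B_k$, and let $B_J=\max_{k\in J}B_k$.
3. Choose the two *candidates* $l\in\arg\min_{k\in J}L_k$ and $u\in\arg\max_{k\notin J}U_k$.
4. Pull the candidate whose confidence interval is longer.

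Our proof allows any tie-breaking rule.

UGapEb plays $n$ rounds and returns the set $\Omega=J(t)$ for which $B_{J(t)}(t)$ is smallest over $K<t\le n$. UGapEc stops, before pulling, at the first $t>K$ with $B_{J(t)}(t)<\epsilon$. It returns $\Omega=J(t)$, having made $\widetilde n=t-1$ pulls.

## 4 Theoretical Analysis

The complexity introduced in [5] is

$$
H_\epsilon=\sum_{k\in A}\frac{b^2}{g_k^2},\qquad\text{where}\quad g_k=\max\Big(\frac{\Delta_k+\epsilon}{2},\,\epsilon\Big)>0. \tag{3}
$$

Set $T=n$ for UGapEb and $T=\infty$ for UGapEc. Let $\mathcal E$ be the event that $|\bar X_{k,s}-\mu_k|<b\sqrt{a_s/s}$ for all arms $k$ and all integers $1\le s\le T$. Hoeffding's inequality [6] states that $\mathbb P\big(|\bar X_{k,s}-\mu_k|\ge b\sqrt{x/s}\big)\le2e^{-2x}$ for $x>0$. By a union bound,

$$
\mathbb P(\mathcal E^c)\le 2K\sum_{s=1}^{T}e^{-2a_s}. \tag{4}
$$

In Eq. 2 we have $s\le t-1$, so $a_s\le a_{t-1}$. Hence, on $\mathcal E$, every interval computed by the algorithm satisfies $L_k<\mu_k<U_k$.

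### 4.1 Analysis of the Arm-Selection Strategy

This subsection is deterministic and applies to both settings. We bound $B_J$ from below and from above, and then count the rounds in which it can stay large.

**Lemma 1.** *On $\mathcal E$, at any round $t>K$, either $J=S^*$ or $r_J<B_J$.*

*Proof.* Suppose $J\ne S^*$, and let $i$ have the smallest mean in $J$. Then $i\notin S^*$. The $m$ arms of $S^*$ have upper bounds above $\mu_{(m)}$, so $M_i>\mu_{(m)}$. Therefore $B_J\ge M_i-L_i>\mu_{(m)}-\mu_i=r_J$. □

**Lemma 2.** *On $\mathcal E$, if arm $k$ is pulled at a round $t>K$ and $w=U_k-L_k$, then*

$$
B_J\le\min(w,\;2w-\Delta_k).
$$

*Proof.* The intervals of both candidates have length at most $w$. We first check that

$$
B_J\overset{\text{(a)}}{\le}U_u-L_l\overset{\text{(b)}}{\le}w. \tag{5}
$$

**(a)** Let $i\in J$. Among the other arms, only the $m-1$ arms of $J\setminus\{i\}$ can have an upper bound above $U_u$. So $M_i\le U_u$, while $L_i\ge L_l$.

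**(b)** If $U_u-L_l>w$, then $U_u>U_l$ and $L_u>L_l$. The first inequality gives $M_u\le M_l$, because deleting a larger entry from a list cannot leave a larger $m$-th entry. Thus $B_u<B_l$, which contradicts $l\in J$ and $u\notin J$.

Now consider the interval

$$
W=[\,U_u-w,\;L_l+w\,].
$$

By (b), it contains $[L_l,L_l+w]$ and $[U_u-w,U_u]$, and hence the confidence intervals of both candidates. The $m+1$ arms of $J\cup\{u\}$ have means at least $\min(L_l,L_u)$. Only the $m-1$ arms of $J\setminus\{l\}$ can have means above $\max(U_l,U_u)$. Consequently,

$$
\min(L_l,L_u)\le\mu_{(m+1)}\le\mu_{(m)}\le\max(U_l,U_u). \tag{6}
$$

So $\mu_k$, $\mu_{(m)}$ and $\mu_{(m+1)}$ all lie in $W$. The gap $\Delta_k$ is a difference of two of these numbers, and is therefore at most the length of $W$:

$$
\Delta_k\le 2w-(U_u-L_l)\le 2w-B_J. \qquad\square
$$

Lemma 2 is the inequality of [5, Lemma 2]. The two bounds in Eq. 5 are Lemma 3 and Corollary 1 there, and (a) also appears in [13, Lemma 1]. The argument with $W$ replaces the six cases.

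**Lemma 3.** *On $\mathcal E$, suppose that the algorithm plays $\tau>K$ rounds and that $B_{J(t)}(t)\ge\epsilon$ for all $K<t\le\tau$. Then*

$$
\tau-K\le4a_{\tau-1}H_\epsilon .
$$

*The inequality is strict if $B_{J(t)}(t)>\epsilon$ for all these $t$.*

*Proof.* If arm $k$ is pulled at such a round $t$, Lemma 2 gives $w\ge g_k$. Since $w=2b\sqrt{a_{t-1}/T_k(t-1)}$, we obtain

$$
T_k(t-1)\le 4a_{\tau-1}b^2/g_k^2 .
$$

At the successive pulls of $k$ after initialization, the left side equals $1,2,3,\dots$. The right side therefore bounds the number of these pulls, and we sum over $k$. Under the strict hypothesis we have $w>g_k$, so the bound for each arm is strict. □

### 4.2 Regret Bound for the Fixed-Budget Setting

**Theorem 1.** *For $0<a\le\frac{n-K}{4H_\epsilon}$, the set $\Omega$ returned by UGapEb satisfies*

$$
\mathbb P\big(r_\Omega\ge\epsilon\ \text{ and }\ \Omega\ne S^*\big)\le2Kn\exp(-2a).
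$$

*The right side is smallest for $a=\frac{n-K}{4H_\epsilon}$.*

*Proof.* By Eq. 4, $\mathbb P(\mathcal E^c)\le 2Kn\exp(-2a)$. Suppose $\mathcal E$ holds. Since $n-K\ge4aH_\epsilon$, the strict form of Lemma 3 shows that $B_{J(t)}(t)\le\epsilon$ at some round $K<t\le n$. This then holds at the minimizing round, which defines $\Omega$. By Lemma 1, $\Omega=S^*$ or $r_\Omega<\epsilon$. □

For $\epsilon>0$ the condition $\Omega\ne S^*$ is redundant, and the statement is exactly Theorem 1 of [5]. For $\epsilon=0$ the event $r_\Omega\ge\epsilon$ printed there always occurs. The intended error event, which the proof in [5] treats, is $r_\Omega>0$, and this is the event bounded above.

### 4.3 Regret Bound for the Fixed-Confidence Setting

**Theorem 2.** *For $c=1/2$, the number of pulls $\widetilde n$ and the output $\Omega$ of UGapEc satisfy*

$$
\mathbb P\big(\widetilde n\le N\ \text{ and }\ r_\Omega\le\epsilon\big)\ge1-\delta,
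$$

*where*

$$
N=\max\Big(K,\;32H_\epsilon\log\frac{64H_\epsilon}{\delta}\Big)=K+O\Big(H_\epsilon\log\frac{H_\epsilon}{\delta}\Big).
$$

*Proof.* By Eq. 4, $\mathbb P(\mathcal E^c)\le\frac\delta2\sum_{s\ge1}s^{-3}\le\delta$. Suppose $\mathcal E$ holds. If the algorithm stops, then $r_\Omega\le\epsilon$ by Lemma 1 and the stopping rule. If it pulls an arm at a round $\tau>K$, then Lemma 3 gives

$$
\tau\le K+4a_{\tau-1}H_\epsilon=K+2H_\epsilon\log\frac{4K(\tau-1)^3}{\delta}. \tag{7}
$$

It remains to solve this inequality. At round $\tau$, Lemma 2 gives $\epsilon\le w\le2b\sqrt{a_{\tau-1}}$. Every gap satisfies $\Delta_k\le b\le2b\sqrt{a_{\tau-1}}$. Hence $g_k\le2b\sqrt{a_{\tau-1}}$ for all $k$, and so $K\le4a_{\tau-1}H_\epsilon$. Eq. 7 now yields

$$
\tau\le8a_{\tau-1}H_\epsilon\overset{\text{(a)}}{\le}16H_\epsilon\log\frac{2\tau}{\delta}\overset{\text{(b)}}{\le}\frac\tau2+16H_\epsilon\log\frac{64H_\epsilon}{\delta}.
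$$

Here **(a)** uses $4K(\tau-1)^3/\delta\le(2\tau/\delta)^4$, and **(b)** uses $\log x\le x$ at $x=\tau/(32H_\epsilon)$. Thus $\tau\le N$, so the algorithm stops after at most $N$ pulls. □

When $\widetilde n>K$, Eq. 7 at $\tau=\widetilde n$ is the sum of the per-arm bounds in [5, Eq. 15]. The constants behind the $O(\cdot)$ in [5] are therefore preserved too.

### 4.4 Problem Complexity

The proof gives a geometric reading of the two terms in $g_k$. While $B_J\ge\epsilon$, Eq. 5 shows that the intervals $[L_l,L_l+w]$ and $[U_u-w,U_u]$ overlap in a length of at least $\epsilon$. Their union is $W$, whose length is at least $\Delta_k$. Two intervals of length $w$ can do this only if $w\ge\epsilon$ and $2w\ge\Delta_k+\epsilon$, that is, only if $w\ge g_k$.

## 5 Summary and Discussion

Both guarantees for UGapE follow from placing three means in one interval and then counting pulls. The two settings differ only in the exploration sequence and in how Lemma 3 is applied.

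The proof also shows which features of the algorithm are needed. Lemmas 1 and 2 do not use the form of the confidence bounds, so they hold for any intervals with $L_k<\mu_k<U_k$, including asymmetric ones. The rule for choosing $J$ is used only in step (b) of Eq. 5, to exclude that $U_u>U_l$ and $L_u>L_l$ hold together. For the intervals of Eq. 2, the empirical top-$m$ set of LUCB also excludes this, since $u$ would otherwise have a larger empirical mean than $l$. Theorems 1 and 2 therefore hold, with the same constants, for that choice of $J$ as well.
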